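# The leading constant for tracking in a changing environment

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner predicts the labels of independent random points. Between trials, the distribution moves by at most $\gamma$ in $L_1$ distance, and the target, drawn from a class of VC-dimension $d$, changes on a set of probability at most $\delta$. The optimal mistake rate is known to have order $\sqrt{d\alpha}$, where $\alpha=\gamma+2\delta$. We show that for a fixed target it is asymptotic to $\sqrt\alpha\,\Gamma(d+\frac12)/\Gamma(d)$, for every $d$. The same formula is exact for combined drift when $d=1$. For combined drift with $d\ge2$, we give upper and lower bounds whose leading constants differ by a factor of less than $2.5$. For large $d$, we show that concept drift has a strictly larger constant than distribution drift.

## 1 Introduction

This paper asks how often a learner must err when its environment changes slowly. On each trial the learner receives a random point, guesses its label, and is shown the answer. The labels come from a function in a known class of VC-dimension $d$. Both the distribution and the function may then move, by at most $\gamma$ and $\delta$ respectively.

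The main theorem of Bartlett and Helmbold [2, Theorem 6] bounds the asymptotic mistake rate by $75\sqrt{d'(2\gamma+\delta)}$, where $d'$ is $d$ plus a term logarithmic in the drift. Long [11] removed the logarithm, which settled the order of the optimal rate. We study its leading constant. Put
$$\alpha=\gamma+2\delta,\qquad c_d=\frac{\Gamma(d+\frac12)}{\Gamma(d)},$$
so that $\sqrt{d-1/4}\le c_d\le\sqrt d$ (see [15]).

Our main result has three parts.

- For every class, under combined drift, a new strategy has mistake rate at most
$$\min\left\{3\sqrt{d\alpha},\ \ 2.3\sqrt{d\alpha}+3d\alpha\right\}.$$
- If the target is fixed, or if $d=1$, the rate $c_d\sqrt\alpha+d\alpha/2$ is attainable with no knowledge of the drift.
- For every $d$ and every mixture of the two kinds of drift, no bound valid for all classes can be smaller than $(c_d-o(1))\sqrt\alpha$ as $\alpha\to0$. When $\delta=0$ this holds with a fixed target.

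Thus the constant $c_d$ is exact in both cases of the second part. For a drifting target with $d\ge2$ we do not find the exact constant, but we locate it within a factor of $2.5$. The corresponding gap in [2] exceeds $500$, even ignoring the logarithm. Some restriction in the second part is necessary: for large $d$, a drifting target forces a constant strictly above $c_d$.

We also treat the variation in which only the average drift is bounded. Bartlett and Helmbold prove a cube-root rate there, and suggest that a square-root rate requires knowing when the changes occur. Our strategy has average rate $3\sqrt{d\alpha}$ without that knowledge.

Concept drift was studied by Helmbold and Long [7], and distribution drift by Bartlett [1] and by Barve and Long [3]. Later work addresses unknown drift [4, 14] and noise and efficiency [12], with bounds that hold up to constant or logarithmic factors. We know of no earlier determination of a minimax constant for VC classes under drift. Without drift, the bound $d/t$ of Haussler, Littlestone and Warmuth [6] was shown to be asymptotically exact by Li, Long and Srinivasan [10]. Kuh, Petsche and Rivest [9] computed the constant for a conservative tracker on the circle under the uniform distribution. Our strategy for $d=1$ is a distribution-free form of that tracker.

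Our upper bounds refine the permutation arguments of [2, 6, 11]. They need a leave-one-out bound for samples that no function in the class fits. Long [11] proved such a bound, and related ones appear in [5, 13], with [5] using binomial subsampling. We obtain small constants by subsampling until the data become consistent. The idea of resampling in the hope of avoiding all bad examples goes back at least to Kearns and Li [8].

Section 2 fixes the model. Section 3 presents the strategy and the tools for its analysis. Sections 4 and 5 contain the upper and lower bounds.

## 2 Definitions and Notation

Let $F$ be a class of functions from $X$ to $\{0,1\}$ with VC-dimension at most $d$, where $d\ge1$. As in [2], all sets and functions that arise are assumed measurable. We write $u_+=\max\{u,0\}$.

An *environment* is a sequence of distributions $P_i$ on $X$ and targets $f_i\in F$, chosen in advance. The points $x_i\sim P_i$ are independent, and the $i$th labeled example is $z_i=(x_i,f_i(x_i))$. A strategy, which may be randomized, predicts $f_t(x_t)$ from $z_1,\dots,z_{t-1}$ and $x_t$. Its probability of a mistake at time $t$ is $M_t$.

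With the normalization of [2], define
$$\gamma_i=2\sup_A|P_i(A)-P_{i+1}(A)|,\qquad \delta_i=P_i(f_i\ne f_{i+1}),$$
and put $\alpha_i=\gamma_i+2\delta_i$. Let $D_i$ be the law of $z_i$. Changing first the target and then the distribution shows that
$$\sup_A|D_i(A)-D_{i+1}(A)|\le\alpha_i/2.\tag{1}$$

The *optimal mistake rate* is
$$R_d(\gamma,\delta)=\sup_F\ \inf_{\text{strategies}}\ \limsup_{t\to\infty}\ \sup_{\text{environments}}M_t,$$
where the environments satisfy $\gamma_i\le\gamma$ and $\delta_i\le\delta$ for all $i$. We write $R_d^{\rm fix}(\gamma)$ when all the $f_i$ must be equal. This is more restrictive than $\delta=0$, which allows labels to change at points of current probability zero.

A labeled sample is *consistent* if some $f\in F$ agrees with all of it. A prediction rule is *symmetric* if it ignores the order of its training examples. Given such a rule and a sample $(z_i)_{i\in I}$, let $\ell_i$ be the probability, over the rule's randomization, that it mispredicts $z_i$ when trained on the other examples. We use the following result.

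**Fact (Haussler, Littlestone and Warmuth [6]):** *There is a symmetric rule, the one-inclusion rule for $F$, for which $\sum_{i\in I}\ell_i\le d$ on every consistent sample.*

## 3 The Thinned Tracking Strategy

Drift creates two obstacles to using this fact. The examples are no longer exchangeable, and the sample need not be consistent. We take these in turn.

### 3.1 Live examples

Fix the time $t$. For $i\le t$ put
$$\Delta_i=\min\Big\{1,\ \tfrac12\sum_{j=i}^{t-1}\alpha_j\Big\}.$$

**Lemma 1:** *The examples can be given marks $U_i$, uniform on $[0,1]$, so that the pairs $(z_i,U_i)$ are independent and, for each $i$, the laws of $(z_i,U_i)$ and $(z_t,U_t)$ agree on the set where the mark exceeds $\Delta_i$.*

We defer the proof to the Appendix. Call example $i$ *live* if $U_i>\Delta_i$. Example $t$ is live almost surely. Informally, a live example comes from a part of $D_t$ that was already present at time $i$, and small marks correspond to parts that appeared recently.

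Let $G_i$ be the event that both $U_i$ and $U_t$ exceed $\Delta_i$. By Lemma 1, exchanging pairs $i$ and $t$ preserves the joint law restricted to $G_i$. So for a symmetric rule and any index set $I\subseteq\{1,\dots,t\}$ containing $i$ and $t$, we have $E[\ell_t;G_i]=E[\ell_i;G_i]$. Hence
$$E\ell_t\ \le\ E\ell_i+\Delta_i+E[\ell_t;\,U_i\le\Delta_i]\ \le\ E\ell_i+2\Delta_i.\tag{2}$$
By independence, this remains true after conditioning on any third pair.

A sharper comparison shows that, at worst, the mistakes fall on the live examples with the smallest marks. Let $S_u$ be a sum of independent Bernoulli variables with means $(u-\Delta_i)_+$, for $1\le i<t$, and define
$$\Psi_d=\int_0^1\Pr(S_u<d)\,du.$$

**Lemma 2:** *Take $I=\{1,\dots,t\}$. If a symmetric rule has $\sum_i\ell_i\le d$ almost surely, then $E\ell_t\le\Psi_d$.*

**Proof** Let $Y$ consist of the $d$ live indices with the smallest marks, or of all live indices if there are fewer than $d$. Let $O$ contain the other live indices. Conditioning on $U_t$ gives $\Pr(t\in Y)=\Psi_d$.

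Put $w=\sum_{j\in Y}(1-\ell_j)$. If $O$ is nonempty then $|Y|=d$, so in all cases $\sum_{i\in O}\ell_i\le w$. Define
$$\phi_{ij}=\ell_i(1-\ell_j)/w\quad\text{if } i\in O,\ j\in Y,\ w>0,$$
and $\phi_{ij}=0$ otherwise. Then
$$\sum_j\phi_{tj}=\ell_t\,\mathbf 1[t\in O],\qquad \sum_j\phi_{jt}\le(1-\ell_t)\,\mathbf 1[t\in Y].$$

If $\phi_{tj}>0$ then $U_t>U_j>\Delta_j$, so $G_j$ occurs. On $G_j$, exchanging pairs $j$ and $t$ keeps both live, leaves $w$ unchanged, and turns $\phi_{tj}$ into $\phi_{jt}$. Therefore $E\phi_{tj}\le E\phi_{jt}$. Summing over $j$ gives
$$E[\ell_t;\,t\in O]\le E[1-\ell_t;\,t\in Y],$$
which rearranges to $E\ell_t\le\Pr(t\in Y)$. □

### 3.2 The strategy, and a leave-one-out bound

The *thinned rule* works as follows.

1. Draw $p$ uniformly from $[\frac14,\frac34]$.
2. Keep each training example independently with probability $p$. Repeat this step, with the same $p$, until the kept examples are consistent.
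3. Predict with the one-inclusion rule trained on the kept examples.

The empty sample is consistent, so step 2 ends almost surely. The rule is symmetric. The *thinned tracking strategy with window $n$* applies it at time $t$ to the latest $\min\{n,t\}-1$ labeled examples.

**Lemma 3:** *If some $f\in F$ disagrees with at most $\rho$ examples of a sample $(z_i)_{i\in I}$, then the thinned rule satisfies*
$$\sum_{i\in I}\ell_i\le2d\ln3+4\rho\ln2.$$

**Proof** Fix $p$. Let $T$ contain each index of $I$ independently with probability $p$, and let $Z(p)$ be the probability that $T$ is consistent. Write $T_i=T\setminus\{i\}$. When predicting $z_i$, the rule trains on $T_i$ conditioned to be consistent. The conditioning event has probability at least $Z(p)$. So the mistake probability given $p$ is at most $(a_i+b_i)/Z(p)$, where
$$\begin{aligned}
a_i&=\Pr(T_i\cup\{i\}\text{ is consistent, and the one-inclusion rule trained on }T_i\text{ errs on }z_i),\\
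b_i&=\Pr(T_i\text{ is consistent and }T_i\cup\{i\}\text{ is not}).
\end{aligned}$$

The event $i\in T$ is independent of $T_i$. Hence $p\sum_ia_i$ is the expected number of leave-one-out mistakes on $T$, counted only when $T$ is consistent. By the Fact, this is at most $dZ(p)$.

Next, give each index its own retention probability. The probability of consistency is multilinear in these variables, and its $i$th partial derivative at $(p,\dots,p)$ is $-b_i$. Thus $\sum_ib_i=-Z'(p)$, which is the Margulis–Russo formula.

Averaging over $p$ gives
$$\sum_i\ell_i\le2\int_{1/4}^{3/4}\Big(\frac dp-\frac{Z'(p)}{Z(p)}\Big)dp=2d\ln3+2\ln\frac{Z(1/4)}{Z(3/4)}.$$
Finally, $Z(1/4)\le1$. Also $Z(3/4)\ge4^{-\rho}$, since $T$ is consistent whenever it omits every disagreement with $f$. □

## 4 Upper Bounds

We begin with arbitrary classes and combined drift.

**Theorem 4:** *Let $\alpha>0$ and $n=\lceil2\sqrt{d/\alpha}\,\rceil$. If $\alpha_i\le\alpha$ for all $i$, the thinned tracking strategy with window $n$ satisfies*
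$$M_t\le\begin{cases}2.2\,d/t+1.7\sqrt{d\alpha}&\text{if }t<n,\\[2pt] \min\big\{3\sqrt{d\alpha},\ (\tfrac12+\ln6)\sqrt{d\alpha}+3d\alpha\big\}&\text{if }t\ge n.\end{cases}$$

Here $\frac12+\ln6<2.3$. Since $\gamma+2\delta\le2(2\gamma+\delta)$, the theorem replaces the bound $75\sqrt{d'(2\gamma+\delta)}$ of [2] by $4.25\sqrt{d(2\gamma+\delta)}$.

**Proof** Put $\varepsilon=\sqrt{d\alpha}$, $k=\min\{n,t\}$ and $I=\{t-k+1,\dots,t\}$. Then $M_t=E\ell_t$.

We compare the sample with the target at the middle of the window. Let $m=t-\lfloor k/2\rfloor$, and let $\rho$ count the examples in $I$ that disagree with $f_m$. Such a disagreement has probability zero under $D_m$, so (1) gives
$$E\rho\le\frac\alpha2\sum_{i\in I}|i-m|\le\frac{\alpha k^2}8.$$
Also $\sum_{i\in I}\Delta_i\le\alpha k(k-1)/4$. Averaging (2) over $i\in I$ and applying Lemma 3,
$$M_t\le b(k):=\frac{2d\ln3}k+\frac{\alpha k\ln2}2+\frac{\alpha(k-1)}2.\tag{3}$$
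If $t<n$ then $\alpha k\le2\varepsilon$, and the first claim follows.

Now let $t\ge n$. We may assume $\varepsilon\le1/3$, since otherwise both bounds exceed $1$. We have $d/n\le\varepsilon/2$, $\alpha(n-1)\le2\varepsilon$ and $\alpha\le\varepsilon^2$. So the first two terms of $b(n)$ sum to at most $\varepsilon\ln6+0.35\varepsilon^2$, and the third is at most $\varepsilon$. Hence $b(n)\le3\varepsilon$.

For the remaining bound, fix $i\in I\setminus\{t\}$ and condition on $(z_i,U_i)$. This raises our bound on $E\rho$ by at most $1$. Averaging the conditional form of (2) over the other $n-1$ indices gives
$$E[\ell_t\mid z_i,U_i]\le\frac{n\,b(n)+4\ln2}{n-1}\le5.3\,\varepsilon,$$
because $n\ge2/\varepsilon\ge6$. Therefore $E[\ell_t;\,U_i\le\Delta_i]\le5.3\,\varepsilon\Delta_i$. The mean of the $\Delta_i$ over $I$ is at most $\varepsilon/2$, so averaging the first inequality in (2) yields
$$M_t\le\varepsilon\ln6+0.35\varepsilon^2+\tfrac\varepsilon2(1+5.3\,\varepsilon)=(\tfrac12+\ln6)\varepsilon+3\varepsilon^2.\qquad\square$$

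The same strategy handles uneven drift. For a fixed distribution, the order of the next bound follows up to a logarithmic factor from [4].

**Corollary 5:** *If $\sum_{i<T}\alpha_i\le\alpha T$, the strategy of Theorem 4 satisfies*
$$\sum_{t=1}^TM_t\le2\sqrt{d/\alpha}+3T\sqrt{d\alpha}.$$

**Proof** Again assume $\sqrt{d\alpha}\le1/3$. Keep the individual $\alpha_i$ in the derivation of (3). For $t\ge n$ this gives
$$M_t\le\frac{2d\ln3}n+\sum_{s=1}^{n-1}w_s\alpha_{t-s},$$
where the weights $w_s\ge0$ do not depend on $t$, and $(2d\ln3)/n+\alpha\sum_sw_s\le b(n)$. These trials therefore contribute at most $Tb(n)\le3T\sqrt{d\alpha}$. The earlier trials contribute at most $n-1$. □

We turn to the two cases in which we can attain the exact constant.

**Theorem 6:** *Suppose that the target is fixed, or that $d=1$. Then there is a strategy, depending only on $F$, with $M_t\le\Psi_d$ for every $t$ and every drift sequence.*

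**Proof**

*Case 1: the target is fixed.* Apply the one-inclusion rule to the whole history. The sample is consistent, so the Fact and Lemma 2 give the claim.

*Case 2: $d=1$.* Say that a labeled example *forces* a point $x$ if all functions of $F$ that agree with the example give $x$ the same label. Start with any $h_1\in F$, and predict with $h_i$ at time $i$. Obtain $h_{i+1}$ from $h_i$ by giving each point forced by $z_i$ its forced label.

Each $h_i$ agrees on every pair of points with some member of $F$. To see this inductively, note that a pair of unforced points keeps its labels. For any other pair, a suitable function can be found among those that agree with $z_i$, since these take both values at an unforced point.

Put $e_i=P_i(h_i\ne f_i)$ and $e_i'=P_i(h_{i+1}\ne f_i)$. Forced labels agree with $f_i$, so $e_i'\le e_i$. By (1), $e_{i+1}\le e_i'+\alpha_i/2$. We claim that for all $u\le1$,
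$$\Pr(e_i'>u)\le(1-u_+)\Pr(e_i>u).\tag{4}$$

Only $u>0$ needs proof. Condition on an $h_i$ with $e_i>u$, and let $A=\{h_i\ne f_i\}$. For $x,x'\in A$, write $x\succeq x'$ if $(x,f_i(x))$ forces $x'$. This relation is reflexive and transitive. It is also total. Indeed, $f_i$ and $h_i$ supply two opposite patterns of $F$ on $\{x,x'\}$, and if neither point forced the other, $F$ would realize the two remaining patterns as well.

Let $A'$ be the set of $x\in A$ for which $x_i=x$ would give $e_i'>u$. It suffices to show that $P_i(A\setminus A')\ge u$. Suppose instead that $c=u-P_i(A\setminus A')>0$. Then $P_i(A')>0$, and every point of $A'$ leaves unforced a subset of $A'$ of probability at least $c$. Among any $m$ independent draws from $P_i(\cdot\mid A')$, one forces all the others. Hence $1\le m(1-c)^{m-1}$ for every $m$, which is false for large $m$. This proves (4).

Iterating (4) backwards from time $t$ gives, for $0\le u\le1$,
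$$\Pr(e_t>u)\le\prod_{i<t}\big(1-(u-\Delta_i)_+\big)=\Pr(S_u<1).$$
Integrating over $u$ gives $M_t=Ee_t\le\Psi_1$. □

Without drift, $\Psi_d=d/t$ for $t\ge d$, which is the bound of [6]. For uniform drift we have the following estimate, proved in the Appendix.

**Lemma 7:** *If $\alpha>0$, $\alpha_i\le\alpha$ for all $i$, and $t>d$, then*
$$\Psi_d\le c_d\sqrt\alpha+\frac{d\alpha}2+\frac d{t-d}.$$

## 5 Lower Bounds

Lemma 2 charges a whole mistake to each of the $d$ newest live examples. To match it, reducing the learner to a coin toss on those examples is not enough. We will hide new positive points among negative ones, so that the best prediction for them is the wrong one.

### 5.1 A hard class

Fix positive integers $J,N$ and primes $q_1,\dots,q_J>N$. Let $W$ consist of the tuples
$$x=(r,a,v_1,\dots,v_j),\qquad 0<r\le J,\quad j=\lceil r\rceil,\quad a\in\{1,\dots,N\},\quad v_l\in\mathbb F_{q_l}.$$
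We call $r$ the *depth*, $j$ the *level* and $a$ the *address* of $x$. Let $B$ be the measure on $W$ that is Lebesgue in $r$, the uniform probability in $a$, and counting measure in the $v_l$.

Let $\theta=(\theta_1,\dots,\theta_J)$, where $\theta_l$ is a polynomial over $\mathbb F_{q_l}$ of degree less than $d$. For $0\le\tau\le J$, define
$$f_{\theta,\tau}(x)=1\iff r\le\tau\ \text{ and }\ v_l=\theta_l(a)\text{ for all }l\le j.$$
The positive set of $f_{\theta,\tau}$ has $B$-measure $\tau$.

This class has VC-dimension at most $d$. Take $d+1$ points that are all positive for some member. If two share an address, any member that is positive at the deeper one is positive at the other. Otherwise, by interpolation, any member that is positive at the $d$ deepest points is positive at the remaining one.

Now draw $\theta$ uniformly, and consider an environment depending on $\theta$, on a domain containing $W$. A *positive example* will mean an example in $W$ with label $1$. Let $\Lambda,\zeta>0$ and $K=8^{\Lambda+1}$, and assume the following for all $i\le t$.

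- **(a)** On $W$, the target is $f_{\theta,\tau_i}$ and $P_i$ has $B$-density $w_i(r,f_i(x))$, where $w_i(r,0)\le w_i(r,1)$. Neither $\tau_i$, nor $w_i$, nor the environment outside $W$ depends on $\theta$.
- **(b)** The probability $\pi_i$ that example $i$ is positive is at most $1/3$, and $\sum_{i<t}\pi_i\le\Lambda$.
- **(c)** $N\ge d/\zeta$. On each level $j$, we have $q_j\ge K/\zeta$ and $w_t(r,1)\le(2q_j/K)\,w_t(r,0)$.

Let $H$ be the event that example $t$ is positive and that fewer than $d$ earlier positive examples have level at least that of $x_t$.

**Lemma 8:** *Under (a)–(c), for every strategy, the probability that $x_t\in W$ and a mistake occurs at time $t$ is at least $(1-2\zeta)\Pr(H)$.*

**Proof** Suppose $H$ occurs, and let $j$ be the level of $x_t$. Let $g(\xi)=\prod(\xi-a_i)$, where $a_i$ runs over the addresses of the earlier positive examples of level at least $j$. Then $g$ has degree less than $d$. The address of $x_t$ is uniform, so it is a root of $g$ with conditional probability at most $\zeta$. Suppose it is not a root.

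For $c\in\mathbb F_{q_j}$, obtain $\theta^c$ from $\theta$ by adding $cg$ to $\theta_j$. All earlier positive examples remain positive under $\theta^c$, while $x_t$ is positive only for $c=0$. Say that $c\ne0$ *survives* if $\theta^c$ also preserves the labels of the other earlier examples.

Condition on $\theta$, on $x_t$, and on the times and values of the positive examples. The other examples remain independent. Each rules out at most one $c$, since a point that is positive for two values of $c$ is positive for all of them. By (a), example $i$ rules out a given $c$ with probability at most
$$\frac{\pi_i}{1-\pi_i}\le\frac{3\pi_i}2\le\frac12.$$
Since $1-u\ge4^{-u}$ on $[0,\frac12]$, each $c$ survives with probability at least $8^{-\Lambda}$. The survival events have nonpositive pairwise covariances, because $1-u-v\le(1-u)(1-v)$.

The number of survivors therefore has mean at least $(q_j-1)8^{-\Lambda}\ge4q_j/K$, and variance at most its mean. By Chebyshev's inequality, it is at least $2q_j/K$ except with probability $K/q_j\le\zeta$.

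Call an outcome $(\theta,\text{labeled history},x_t)$ *good* if $H$ occurs and both exceptions are avoided. Good outcomes have probability at least $(1-2\zeta)\Pr(H)$. The *decoys* of a good outcome are obtained by replacing $\theta$ with a surviving $\theta^c$. They look identical to the learner, but give $x_t$ the label $0$.

By (a), each decoy has $w_t(r,0)/w_t(r,1)$ times the probability density of the good outcome. By (c), the decoys together have at least its density. Distinct good outcomes have disjoint sets of decoys, because the history and $x_t$ determine $j$ and $g$, and only one shift along $g$ makes $x_t$ positive. A prediction of $0$ errs on the good outcome, and a prediction of $1$ errs on all its decoys. So the mistake probability is at least the probability of a good outcome. □

### 5.2 Drifting functions and distributions

**Theorem 9:** *For every $d\ge1$ and $\eta>0$ there is a class of VC-dimension at most $d$ with the following property. If $\alpha=\gamma+2\delta>0$ is sufficiently small, then for every strategy and every $t$, some environment with $\gamma_i\le\gamma$ and $\delta_i\le\delta$ has*
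$$M_t\ge(1-\eta)\,c_d\sqrt\alpha.$$
*When $\delta=0$ the target can be taken fixed.*

**Proof** Let $\psi(u)$ be the probability that a Poisson variable of mean $u^2$ is less than $d$. If $G$ has the gamma distribution with shape $d$ and unit scale, then $\psi(u)=\Pr(G>u^2)$. Hence $\int_0^\infty\psi=E\sqrt G=c_d$. Choose $\kappa>0$ and $J$ with
$$\kappa\sum_{l=1}^J\psi(\kappa l)>(1-\eta/2)\,c_d.$$
Let $\zeta\in(0,\frac12)$ be small, and put $\Lambda=\kappa^2J^2+1$, $K=8^{\Lambda+1}$ and $N=\lceil d/\zeta\rceil$. Define
$$L_0=J,\qquad L_j=L_{j-1}+Kq_1\cdots q_{j-1},$$
choosing the primes successively so that
$$q_j>\max\{N,\ K/\zeta,\ 2\kappa^2KJL_j/\zeta\}.$$
Add to $W$ one point, always labeled $0$, which carries all probability not assigned below. Put
$$\sigma=\kappa\sqrt\alpha,\qquad r_{t-s}=\big(J-s\alpha/(2\sigma)\big)_+.$$
For small $\alpha$, the constructions below give $W$ total probability less than $1/3$.

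*Case 1: $\beta:=2\delta/\alpha\ge\zeta$.* Take $\tau_i=r_i$, $w_i(r,0)=\sigma\beta$ and $w_i(r,1)=\sigma$. Each step relabels a set of $B$-measure at most $\alpha/(2\sigma)$. That set has probability at most $\beta\alpha/2=\delta$ before the step, and gains at most $(1-\beta)\alpha/2=\gamma/2$. So the drift constraints hold. Condition (c) holds because $1/\beta\le q_j/K$.

*Case 2: $\delta=0$.* Fix the target $f_{\theta,J}$. At time $t-s$, give density $\sigma$ to its positive points of depth at most $r_{t-s}$. In addition, spread a *background* mass
$$\min\big\{\sigma(L_j-L_{j-1}),\ (\sigma L_j-s\alpha/2)_+\big\}$$
uniformly over all of level $j$, for each $j$. The density on $W$ increases with time, and its total mass is $(\sigma L_J-s\alpha/2)_+$. Thus $\gamma_i\le\alpha=\gamma$.

At time $t$, the background density on level $j$ is $\sigma K/q_j$. So $w_t(r,1)/w_t(r,0)=1+q_j/K$, and (c) holds. That background is present on at most $2\sigma L_j/\alpha$ earlier trials. It therefore produces at most $2\kappa^2KL_j/q_j\le\zeta/J$ positive examples in expectation. Over all levels, the expectation is at most $\zeta$.

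We finish both cases together. Leave aside the background of Case 2. The probability of a positive example in the deepest $l$ levels at time $t-s$ is $(\sigma l-s\alpha/2)_+$. These probabilities are at most $\sigma J$, and their sum over $s\ge1$ is at most $\kappa^2l^2$. In particular, (b) holds.

By Le Cam's inequality, a sum of independent Bernoulli variables with means $p_i$ and a Poisson variable of the same mean assign probabilities within $\sum p_i^2$ to every event. Also, $x_t$ is positive and on a given level with probability at least $\sigma$. Hence
$$\Pr(H)\ge\kappa\sqrt\alpha\sum_{l=1}^J\big(\psi(\kappa l)-\zeta-\sigma J\Lambda\big).$$
Take $\zeta$, and then $\alpha$, small enough. Lemma 8 shows that the mistake probability averaged over $\theta$ is at least $(1-\frac34\eta)c_d\sqrt\alpha$. Some $\theta$ attains at least this average.

Finally, if $0<2\delta<\zeta\alpha$, use Case 2 with drift $\gamma>(1-\zeta)\alpha$. This suffices when $\zeta\le\eta/4$. □

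Combining Theorems 4, 6 and 9 with Lemma 7 gives the rates announced in the introduction.

**Corollary 10:** *For each $d\ge1$, as $\gamma,\delta\to0$,*
$$R_d^{\rm fix}(\gamma)\sim\frac{\Gamma(d+\frac12)}{\Gamma(d)}\sqrt\gamma,\qquad R_1(\gamma,\delta)\sim\frac{\sqrt\pi}2\sqrt{\gamma+2\delta},$$
*and*
$$c_d-o(1)\ \le\ \frac{R_d(\gamma,\delta)}{\sqrt{\gamma+2\delta}}\ \le\ (\tfrac12+\ln6)\sqrt d+o(1).$$

### 5.3 Drifting functions can be strictly harder

One might expect $c_d$ to be exact for combined drift in every dimension. It is not, because outdated labels can act as noise. We have not tried to optimize the margin below.

**Theorem 11:** *For all sufficiently large $d$,*
$$\liminf_{\delta\to0}\frac{R_d(0,\delta)}{\sqrt{2\delta}}\ge(1+10^{-8})\sqrt d>c_d.$$

**Proof** Put $\mu=10^{-5}$, $b=1/50$, $b'=b+3\mu/8$ and $n=d/(\frac12+0.12\mu)$. Let
$$d_1=\Big\lfloor\frac{n(1-b^2)}2\Big\rfloor,\quad d_2=\Big\lfloor\frac{nb^2}2+0.005\mu n\Big\rfloor,\quad d_3=\lfloor0.115\mu n\rfloor,\quad d_4=\lceil2\mu n\rceil.$$
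Then $d_1+d_2+d_3\le d$. Below, $o(1)$ refers to $d\to\infty$, with $\delta$ sufficiently small in terms of $d$.

*The class.* Let $W_1,W_2$ be disjoint copies of the construction in Section 5.1, with $d_1,d_2$ in place of $d$. Take $J=1$, and choose $N$ and $q_1$ to satisfy (c) for $\Lambda=d$ and $\zeta=1/d$. On a third region $V=(0,1]\times\mathbb F_2^{d_3}\times\mathbb F_2^{d_4}$, use the functions
$$(r,v,v')\mapsto\mathbf 1[r\le\tau]\,\big(\omega\cdot v+\mathbf 1[r>\tau']\,\chi(Av')\big)\pmod 2.$$
Here $\omega\in\mathbb F_2^{d_3}$, $A$ is a binary $3\times d_4$ matrix, $\tau,\tau'\in[0,1]$, and $\chi$ indicates a fixed three-element subset of $\mathbb F_2^3$. These functions realize at most $2^{d_3+3d_4}(m+1)^2$ patterns on $m$ points. For large $d$, their VC-dimension is therefore at most $7\mu n\le d_2$.

Let $F$ contain every combination of functions on $W_1,W_2,V$, subject to one restriction: if the function on $W_2$ is nonzero, then $\tau=\tau'=1$. A shattered set that meets $W_2$ has at most $d_3$ points in $V$. One that misses $W_2$ has at most $d_1+d_2$ points in all. So $F$ has VC-dimension at most $d$.

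*The environment.* Measure probability in units of $\sqrt{n\delta}$, and time in units of $\sqrt{n/\delta}$ trials. Relabeling at unit speed is then drift $\delta$, and unit mass observed for unit time yields $n$ examples on average.

The distribution is fixed, with constant density on each region. The positive sets at full threshold have masses $1-b'$ in $W_1$ and $b$ in $W_2$, and $V$ has mass $\mu$. An extra point labeled $0$ carries the remainder. Choose the polynomials, $\omega$ and $A$ uniformly and independently. All thresholds start at $0$ and rise linearly to $1$ on the following schedule.

| Time before $t$ | Threshold that rises |
|---|---|
| from $1+\mu$ to $1$ | $\tau$ on $V$ |
| from $1$ to $b'$ | the threshold on $W_1$ |
| from $b'$ to $b$ | $\tau'$ on $V$ |
| from $b$ to $0$ | the threshold on $W_2$ |

Every target lies in $F$. If $A$ has rank $3$, the drift is at most $\delta$.

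*Mistakes on $W_1$ and $W_2$.* The expected numbers of earlier positive examples are at most $n(1-b'^2)/2$ and $nb^2/2$. These fall short of $d_1$ and $d_2$ by amounts linear in $n$. By Chebyshev's inequality and Lemma 8, the two regions contribute at least $1-b'+b-o(1)$ units to $M_t$. This holds for every $\omega$ and $A$.

*Mistakes on $V$.* Among the earlier examples in $V$ with $r\le\tau$ when drawn, let $m_0$ have $r\le\tau'$ and let $m_1$ have $r>\tau'$. The other examples carry no information about $\omega$ or $A$. With probability $1-o(1)$,
$$m_0\le0.021\mu n,\qquad m_1\le1.01\mu n,$$
and the vectors $v'$ of these examples are linearly independent. Condition on such a set of points. The labels are the parities $\omega\cdot v$, with $m_1$ of them flipped independently with probability $3/8$.

Let $p(y\mid\omega)$ be the likelihood of the label vector $y$, and let $\nu_y$ be the posterior distribution of $\omega$. By the Cauchy–Schwarz inequality,
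$$E\|\nu_y\|_2=2^{-d_3}\sum_y\Big(\sum_\omega p(y\mid\omega)^2\Big)^{1/2}\le\Big(2^{m_0-d_3}(17/16)^{m_1}\Big)^{1/2}=o(1),$$
since $0.021+1.01\log_2(17/16)<0.11$. By Parseval's identity, the posterior bias of $\omega\cdot v$ at a fresh uniform $v$ has root mean square $\|\nu_y\|_2$. So given $x_t\in V$, every strategy errs with probability at least $\frac12-o(1)$. This persists after conditioning on $A$ having rank $3$, an event of probability $1-o(1)$.

Adding the three contributions, some admissible environment has
$$M_t\ge\big(1+\mu/8-o(1)\big)\sqrt{n\delta}.$$
Since $\sqrt{2d\delta}\le(1+0.12\mu)\sqrt{n\delta}$, the theorem follows. □

## 6 Conclusions

For a fixed target and a drifting distribution, the optimal mistake rate is asymptotic to $\sqrt\gamma\,\Gamma(d+\frac12)/\Gamma(d)$. The one-inclusion rule attains it without discarding data and without knowing $\gamma$. In dimension one, the same formula holds for combined drift, with $\gamma+2\delta$ in place of $\gamma$.

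For combined drift in higher dimension, the thinned strategy comes within a factor of $2.5$ of the optimal leading constant. Finding that constant remains open, and Theorem 11 shows that for large $d$ it differs from the fixed-target constant. We have not addressed running time, and the resampling step may take a number of rounds exponential in $d$.

## Appendix

### Proof of Lemma 1

We construct measures $D_t=\nu_t\ge\nu_{t-1}\ge\dots\ge\nu_1$ such that $\nu_i\le D_i$ and $\nu_i$ has mass $1-\Delta_i$. Suppose $\nu_{i+1}$ is given. Since
$$(\nu_{i+1}-D_i)_+\le(D_{i+1}-D_i)_+,$$
inequality (1) shows that $\nu_{i+1}\wedge D_i$ has mass at least $(1-\Delta_{i+1}-\alpha_i/2)_+=1-\Delta_i$. Scale this measure down to obtain $\nu_i$.

Put $\nu_0=0$ and $\Delta_0=1$. For $\Delta_{j+1}<u\le\Delta_j$, define the probability measure
$$\mu_u=\frac{\nu_{j+1}-\nu_j}{\Delta_j-\Delta_{j+1}}.$$
Then $\int_{\Delta_i}^1\mu_u\,du=\nu_i$.

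Independently for each $i$, draw $U_i$ uniformly from $[0,1]$. If $U_i>\Delta_i$, draw $z_i$ from $\mu_{U_i}$. Otherwise draw it from $(D_i-\nu_i)/\Delta_i$. Then $z_i$ has law $D_i$. Where the mark exceeds $\Delta_i$, pairs $i$ and $t$ both have law $\mu_u(dz)\,du$. □

### Proof of Lemma 7

Let $\xi_1,\dots,\xi_{t-1}$ be independent exponential variables of mean $1$, and let $S_u'$ count the indices $s$ with $s\alpha/2+\xi_s\le u$. For $0\le u\le1$,
$$\Pr(s\alpha/2+\xi_s\le u)\le(u-s\alpha/2)_+\le(u-\Delta_{t-s})_+.$$
So $S'_u$ is stochastically smaller than $S_u$. Hence $\Psi_d$ is at most the expected time of the $d$th jump of the process $S'$.

Before that jump, at least $\min\{\lfloor2u/\alpha\rfloor,t-1\}-(d-1)$ exponential clocks are running at time $u$. The jump rate is therefore at least
$$\lambda(u)=\min\{(2u/\alpha-d)_+,\ t-d\}.$$
It follows that the $d$th jump is stochastically no later than the $d$th point of a Poisson process of intensity $\lambda$. That point is the time at which $\int_0^u\lambda$ reaches a gamma variable $G$ with shape $d$.

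This time is at most
$$\frac{d\alpha}2+\sqrt{\alpha G}+\frac G{t-d}.$$
Indeed, if $\lambda$ has not reached $t-d$ by time $d\alpha/2+\sqrt{\alpha G}$, its integral up to then equals $G$. Otherwise, the following interval of length $G/(t-d)$ contributes $G$. Taking expectations, with $E\sqrt G=c_d$ and $EG=d$, completes the proof. □

## References

[1] P. L. Bartlett. Learning with a slowly changing distribution. In *Proc. 5th Workshop on Computational Learning Theory*, pages 243–252, 1992.

[2] P. L. Bartlett and D. P. Helmbold. Tracking a drifting concept in a changing environment. Technical Report UCSC-CRL-98-12, University of California, Santa Cruz, 1998.

[3] R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 138:170–193, 1997.

[4] S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. In *Algorithmic Learning Theory*, 2015. arXiv:1505.05215.

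[5] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[6] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[7] D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14:27–45, 1994.

[8] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22:807–837, 1993.

[9] A. Kuh, T. Petsche, and R. L. Rivest. Incrementally learning time-varying half-planes. In *Advances in Neural Information Processing Systems 4*, pages 920–927, 1992.

[10] Y. Li, P. M. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47:1257–1261, 2001.

[11] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37:337–354, 1999.

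[12] M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.

[13] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[14] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.

[15] G. N. Watson. A note on gamma functions. *Edinburgh Mathematical Notes*, 42:7–9, 1959.
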